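# Axiomatizing and Deciding Iterated Expectation in Finite Type Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Pucella axiomatized linear reasoning about one agent's expectations of propositional gambles and proved satisfiability NP-complete. They did so for probability measures, sets of probability measures, belief functions, and possibility measures. For the same four representations, over finite type spaces, we treat two or more agents who know their own expectations and form expectations about one another's. When gambles may be multiplied, we give a sound and complete axiomatization by schemes of nesting depth at most two. For the linear language, no set of valid schemes of bounded depth is complete under modus ponens and necessitation. In both languages, satisfiability is ∃ℝ-complete at each fixed depth $d\ge2$. At unbounded depth it is complete for a class MA∃ℝ between NEXPTIME and EXPSPACE. The NP bound extends to linear formulas of any depth in which no agent's expectation lies in the scope of another's. It also extends to linear formulas of fixed depth in which the agents alternate, except for possibility measures, where that fragment is ∃ℝ-complete from depth two on.

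## 1. Introduction

Expectations are often about other expectations. What a trader will pay for an asset depends on what she expects other traders to expect it to be worth. Such iterated expectations are usually studied in *type spaces*, where each agent knows her own beliefs but may be unsure of everyone else's (see, for example, Samet [1998]).

Halpern and Pucella [2007] (HP below) developed a logic of expectation along the lines of the probability logic of Fagin, Halpern, and Megiddo [1990]. For each of four representations of uncertainty, they gave a complete axiomatization and proved satisfiability NP-complete. Their language has one agent, and it applies the expectation operator only to linear combinations of propositional formulas. We remove both restrictions, and study axiomatization and complexity over finite type spaces for all four representations.

The main new phenomenon is that linear statements about two agents can express multiplication. Suppose that Alice's expectation of some quantity is $b\ge0$. Suppose also that she is certain that Bob's estimate is $b$ if $p$ holds and $0$ otherwise. Then her expectation of Bob's estimate is $b$ times her likelihood of $p$.

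This determines which axiomatizations are possible. If products are admitted in the language, then real arithmetic and one Jensen-style principle, of nesting depth two, give a complete system (Theorem 5.1). Without products, even the set of *all* valid schemes of a given depth is incomplete under modus ponens and necessitation (Theorem 5.2).

It also determines the complexity. With or without products, satisfiability is ∃ℝ-complete at each fixed depth $d\ge 2$. At unbounded depth it is complete for a class that contains NEXPTIME (Theorem 6.2). HP's NP bound nevertheless extends to two linear fragments that properly contain their language. One extension holds for all four representations. The other holds at fixed depth for all but possibility measures, for which the fragment is ∃ℝ-complete (Theorem 6.3). We also answer a question of HP by showing that their exponential translation from expectation to likelihood cannot be made polynomial (Theorem 4.2).

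Nested *likelihood* has been studied extensively. Fagin and Halpern [1994] give an axiomatization and, under their uniformity condition, a PSPACE bound. See also Zhou [2014] for type spaces, and Doder, Savić, and Ognjanović [2018] for lower probabilities. These languages nest statements about likelihood, but they cannot take the expectation of a likelihood. Unnested probability logic with explicit products is ∃ℝ-complete [Mossé, Ibeling, and Icard 2024].

The closest work on nested *expectation* concerns probabilistic transition systems, where agents need not know their own beliefs. Riesz modal logic has a complete axiomatization [Furber, Mardare, and Mio 2020] and is decidable [Lucas and Mio 2022]. Schröder and Pattinson [2011] prove an EXPSPACE upper bound for a Łukasiewicz logic with an expectation modality; Gebhart, Schröder, and Wild [2025] discuss its status. Our level-by-level analysis adapts the one-step method of the last two papers to agents who know their own beliefs.

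Section 2 describes the vectors of expectations that each representation can produce, and Section 3 defines the logic. Sections 4, 5, and 6 deal with expressive power, axiomatization, and complexity. The longer proofs are collected in the appendix.

## 2. Expectation Functions

Let $W$ be a finite nonempty set and let $X:W\to\mathbb R$. A *mass function* is a probability distribution $m$ on the nonempty subsets of $W$. A *measure of kind* $\tau$ is one of the following objects, with the indicated expectation.

- **prob:** a probability measure $\mu$, with $E(X)=\sum_w\mu(w)X(w)$.
- **lp:** a nonempty set $\mathcal P$ of probability measures, with $E(X)=\inf_{\mu\in\mathcal P}E_\mu(X)$.
- **bel:** a belief function, given by a mass function $m$, with $E(X)=\sum_U m(U)\min_U X$.
- **poss:** a possibility measure, given by a mass function $m$ whose sets of positive mass form a chain, with $E(X)=\sum_U m(U)\max_U X$.

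These are the expectations used by HP, with the two Choquet integrals written in terms of mass. A probability measure can also be regarded as a measure of kind lp or bel.

The *support* consists of the points that have positive probability (under some member of $\mathcal P$, for lp), or that lie in a set of positive mass. For every kind, $E(X)$ depends only on the restriction of $X$ to the support, and lies between the minimum and maximum of that restriction. Also, $E(aX+b)=aE(X)+b$ for $a\ge0$.

For $0<\lambda<1$, a *$\lambda$-coin* is a measure supported on two points, the head $u$ and the tail $v$, with
$$E(X)=\lambda X(u)+(1-\lambda)X(v).$$
For kind poss, replace $X(u)$ here by $\max(X(u),X(v))$.

**Lemma 2.1.** *Let $Q$ be a finite set of propositions and let $\xi\in[0,1]^Q$. For each kind, some measure on the truth assignments to $Q$ gives the indicator of each $q\in Q$ the expectation $\xi_q$.*

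*Proof.* For the first three kinds, take a product probability measure. For poss, give an assignment $\alpha$ the possibility $\min\{\xi_q:\alpha\text{ makes }q\text{ true}\}$, where the empty minimum is $1$. ∎

Order $\mathbb R^k$ coordinatewise, where $k\ge1$. For $S\subseteq\mathbb R^k$, let $\operatorname{Min}S$ and $\operatorname{Max}S$ consist of the coordinatewise minima and maxima of finite nonempty subsets of $S$. Let $\operatorname{Ch}S$ consist of the convex combinations of finite chains in $S$. Put
$$\Gamma^{prob}S=\operatorname{conv}S,\qquad \Gamma^{lp}S=\operatorname{Min}\operatorname{conv}S,$$
$$\Gamma^{bel}S=\operatorname{conv}\operatorname{Min}S,\qquad \Gamma^{poss}S=\operatorname{Ch}\operatorname{Max}S.$$
As in HP's small-model proofs, one minimizer per coordinate suffices:
$$z\in\operatorname{Min}S\iff \exists y^1,\dots,y^k\in S\ \ \forall l\ \ (z\le y^l\text{ and }z_l=y^l_l).\tag{1}$$
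The dual statement holds for $\operatorname{Max}$. By (1), $\operatorname{Min}S$ is convex whenever $S$ is.

**Proposition 2.2.**

(a) *$z\in\Gamma^\tau S$ iff there are a finite set $W$, a map $(X_1,\dots,X_k):W\to S$, and a measure of kind $\tau$ on $W$ such that $z_l=E(X_l)$ for all $l$.*

(b) *If $z\in\Gamma^\tau S$, then $z\in\Gamma^\tau S_0$ for some $S_0\subseteq S$ with at most $k(k+1)$ points.*

(c) *The relation $z\in\Gamma^\tau\{y^1,\dots,y^N\}$ has an existential definition over the reals of size polynomial in $k$ and $N$.*

*Proof.* For prob and bel, part (a) restates the definitions.

For lp, replacing $\mathcal P$ by its closure changes no expectation and makes each infimum attained. So $z$ is the minimum of $k$ points of $\operatorname{conv}S$. Conversely, finitely many convex combinations define a finite set $\mathcal P$.

For poss, nested sets have increasing maxima. Conversely, given a chain $z^1\le\dots\le z^s$ in $\operatorname{Max}S$, choose finite sets $A_r\subseteq S$ with maximum $z^r$. The sets $A_1\cup\dots\cup A_r$ are nested and have the same maxima.

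Parts (b) and (c) follow from (1) and Carathéodory's theorem. That theorem reduces a convex combination in $\mathbb R^k$ to one using at most $k+1$ of its points, and a subset of a chain is a chain. ∎

## 3. A Logic for Reasoning about Iterated Expectation

### 3.1 Syntax and Semantics

Fix a finite set of agents that includes $1$ and $2$, and an infinite set of primitive propositions. *Gambles* $\gamma$ and *formulas* $\varphi$ are defined together:
$$\gamma::=c\mid[\varphi]\mid\gamma+\gamma\mid\gamma\cdot\gamma\mid e_i(\gamma),\qquad\qquad \varphi::=p\mid\gamma\ge0\mid\neg\varphi\mid\varphi\wedge\varphi .$$
Here $c$ is a rational written in binary, $p$ is a primitive proposition, and $i$ is an agent. Other connectives and comparisons are abbreviations, and $e_i(\varphi)$ stands for $e_i([\varphi])$.

An expression is *linear* if every product in it has a constant as a factor. Its *depth* is the nesting depth of its expectation operators. The length of a formula $f$, including the bits of its constants, is $|f|$. HP's formulas are linear, have depth one, and mention one agent.

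A *structure of kind* $\tau$, or finite type space, consists of:

- a finite nonempty set of worlds, each with a truth assignment;
- for each agent $i$, a partition of the worlds into *$i$-cells*;
- for each agent and each of her cells, a measure of kind $\tau$ on that cell.

The value of $[\varphi]$ is $1$ where $\varphi$ is true and $0$ elsewhere. The value of $e_i(\gamma)$ at $w$ is the expectation of $\gamma$ on the $i$-cell of $w$. The other symbols have their usual meaning. A world need not lie in the supports of its cells.

Let $\mathcal M^\tau$ be the class of these structures. A formula is *satisfiable* if it is true at some world of some structure, and *valid* if its negation is not satisfiable. A single cell is a finite structure in HP's sense, so by their finite-model results these notions agree with theirs on their language. For nested formulas, finiteness is an assumption that we make throughout.

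Define $K_i\varphi$ to be $e_i(\varphi)\ge1$ for the first three kinds, and $e_i(\neg\varphi)\le0$ for poss. In each case, $K_i\varphi$ says that $\varphi$ holds throughout the support of the current $i$-cell. An expression is *$i$-local* if all its primitive propositions and expectation operators occur within terms $e_i(\gamma)$. Such an expression is constant on each $i$-cell.

We build structures by taking disjoint unions and adding new worlds. To *place* a new world in an existing cell is to add it to that cell outside the support, keeping the measure. New worlds can also form new cells, with any measures. By induction on expressions, these operations change no value at an old world. If we do not specify a new world's cell for some agent, that cell is a singleton.

### 3.2 Realizable Values

Fix a kind $\tau$ and a formula $f$. Let $\Theta^i_d$ list the distinct terms $e_i(\gamma)$ of depth at most $d$ that occur in $f$. Let $V^i_d$ be the set of value vectors that this list takes on $i$-cells of structures in $\mathcal M^\tau$. If the list is empty, $V^i_d$ is a single point.

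The value of a subexpression $\gamma$ of $f$ of depth at most $d$ is a function $F_\gamma(\alpha,v)$. Here $\alpha$ is the current truth assignment, and $v=(v^j)_j$ gives the values of the lists $\Theta^j_d$. The function is computed by reading the values of the outermost expectation terms from $v$, so it makes sense for arbitrary real $v$.

Suppose that $\Theta^i_{d+1}=(e_i(\gamma_1),\dots,e_i(\gamma_k))$ with $k\ge1$. Write $F^i=(F_{\gamma_1},\dots,F_{\gamma_k})$, and define
$$S^i_d(t)=\{F^i(\alpha,v):\ \alpha\text{ arbitrary},\ v^i=t,\ v^j\in V^j_d\text{ for }j\ne i\}.$$
For $z\in\mathbb R^k$, let $z^-$ be its restriction to the coordinates in $\Theta^i_d$.

**Lemma 3.1.**

(a) *$z\in V^i_{d+1}$ iff $z\in\Gamma^\tau S^i_d(z^-)$.*

(b) *If $f$ has depth at most $d$, then $f$ is satisfiable iff $F_f(\alpha,v)$ is true for some $\alpha$ and some $v\in\prod_jV^j_d$.*

*Proof.* In Appendix A.1. ∎

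The vector $z$ occurs on both sides of the condition in (a) because the agent knows her own expectations.

## 4. Expressive Power

For gambles $b$ and $Y$, define
$$\mathrm{Mult}_i(p,b,Y)\ :=\ K_i\big((p\Rightarrow Y=b)\wedge(\neg p\Rightarrow Y=0)\big).$$
This formula is linear if $b$ and $Y$ are.

**Lemma 4.1.** *If $b$ is $i$-local and always nonnegative, then $\mathrm{Mult}_i(p,b,Y)\Rightarrow e_i(Y)=e_i(p)\cdot b$ is valid for all four kinds.*

*Proof.* On the support, $Y$ equals the nonnegative constant $b$ times the indicator of $p$. ∎

For example, $\mathrm{Mult}_1(p,e_1(p),e_2(q))\wedge 2e_1(e_2(q))=1$ forces $e_1(p)=1/\sqrt2$. In HP's language, rational models always suffice.

A *likelihood formula* is one in which expectation operators are applied only to indicators. For prob, bel, and poss, HP translate every formula of their language into a likelihood formula. The translation is exponential for bel and poss, and they ask whether a shorter one exists.

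**Theorem 4.2.**

(a) *For each of the four kinds, no likelihood formula, of any depth, is equivalent to $e_1(e_2(p))\ge1/2$.*

(b) *For bel and poss, every likelihood formula of depth one that is equivalent to*
$$2e_1\Big(\sum_{l<n}2^l[p_l]\Big)\ge2^n-1$$
*contains at least $2^n-1$ distinct expectation terms.*

*Proof.* In Appendix A.2. ∎

## 5. Axiomatizing Iterated Expectation

The following axioms and rules are common to the four kinds.

- **Taut.** All instances of propositional tautologies.
- **Poly.** All results of substituting gambles for variables in quantifier-free formulas valid in the ordered field of reals.
- **Ind.** $(\varphi\Rightarrow[\varphi]=1)\wedge(\neg\varphi\Rightarrow[\varphi]=0)$.
- **MP.** From $\varphi$ and $\varphi\Rightarrow\psi$, infer $\psi$.
- **Nec.** From $\varphi$, infer $K_i\varphi$.

The remaining axiom generalizes the geometric form of Jensen's inequality: if a random vector is certain to lie in a convex set, then its mean lies there too. Let $\theta(y;t)$ and $\psi(y;t)$ be quantifier-free formulas of real arithmetic with rational coefficients, where $y$ is a $k$-tuple. Apply $e_i$ to tuples coordinatewise.

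- **J.** $K_i\,\theta(\vec\gamma;e_i(\vec\delta))\Rightarrow\psi(e_i(\vec\gamma);e_i(\vec\delta))$.

Its side condition concerns the sets $A_t=\{y:\theta(y;t)\}$ and $B_t=\{y:\psi(y;t)\}$. For every real tuple $t$, we require $A_t\subseteq B_t$ and the following.

| Kind | Condition |
|---|---|
| prob | $B_t$ is convex. |
| lp | $B_t$ is convex and closed under coordinatewise minimum. |
| bel | $B_t$ is convex, and $A_t$ is closed under coordinatewise minimum. |
| poss | $A_t$ is closed under coordinatewise maximum, and $B_t$ contains all convex combinations of chains of at most $k+1$ points of $A_t$. |

Each side condition is a sentence about the reals, so it is decidable [Tarski 1951]. Like HP's axiom for linear inequalities, Poly and J rely on an arithmetic oracle. For example, taking both $\theta$ and $\psi$ to be $y_3=y_1+y_2$ yields additivity for prob. Taking both to be $y_3\ge y_1+y_2$ yields superadditivity for lp and bel. Call the resulting system $\mathbf{IX}^\tau$.

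**Theorem 5.1.** *For each of the four kinds, $\mathbf{IX}^\tau$ is sound and complete with respect to $\mathcal M^\tau$ for the language with products.*

*Proof.* In Appendix A.3. ∎

In particular, $\mathbf{IX}^\tau$ proves every valid linear formula, although the proof may use products. We next show that no system of this shape can avoid them.

A *scheme* is a formula that may contain metavariables for gambles and for formulas. Metavariables have depth zero. Thus the axioms of $\mathbf{IX}^\tau$ are the instances of a decidable set of schemes of depth at most two. A linear scheme is *valid* if all its linear instances are valid.

**Theorem 5.2.** *For each of the four kinds and every $d$, some linear formula valid in $\mathcal M^\tau$ cannot be derived by MP and Nec from the linear instances of the valid linear schemes of depth at most $d$.*

*Proof.* In Appendix A.3. ∎

The theorem applies to infinite, and even undecidable, sets of schemes. Adding a monotonicity rule would not help, because that rule follows from Nec and the scheme $K_i(X\ge Y)\Rightarrow e_i(X)\ge e_i(Y)$.

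The proof borrows the device that Hilbert [1899] used to show the independence of Pappus's theorem. We let expectations take values in an ordered skew field. We keep noncommuting weights so far apart that no scheme of depth $d$ sees both, while a deeper formula does.

## 6. Decision Procedures

A *mixed sentence* has the form $Q_1x_1\cdots Q_nx_n\,\theta$. Here $\theta$ is a quantifier-free formula of real arithmetic, and each quantifier is either existential over $\mathbb R$ or universal over $\{0,1\}$.

Let MA∃ℝ be the class of languages that reduce to the truth of mixed sentences by polynomial-time many-one reductions. The quantifier pattern and the name come from Cucker and Briquel [2007], who studied the corresponding class for machines over the reals. Allowing only existential quantifiers gives the familiar class ∃ℝ. It satisfies NP ⊆ ∃ℝ ⊆ PSPACE, the second inclusion being due to Canny [1988].

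**Proposition 6.1.** *NEXPTIME ⊆ MA∃ℝ ⊆ EXPSPACE.*

This uses only standard techniques, and we include a proof in Appendix A.4 for completeness.

**Theorem 6.2.** *For each of the four kinds, satisfiability in $\mathcal M^\tau$ is*

(a) *∃ℝ-complete for formulas of depth at most $d$, for each fixed $d\ge2$;*

(b) *MA∃ℝ-complete for formulas of unbounded depth.*

*The upper bounds hold with products. The lower bounds hold for linear formulas with two agents.*

*Proof.* In Appendix A.4. ∎

The hard formulas put an agent's own expectations, and those of another agent, in the scope of her operator. It is natural to forbid one or the other. Call a formula *unmixed* if no $e_j$ occurs in the scope of an $e_i$ with $i\ne j$. Call it *alternating* if, for each of its terms $e_i(\gamma)$, none of the outermost expectation terms of $\gamma$ belongs to agent $i$. HP's formulas have both properties, so part (a) below contains their complexity theorem.

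**Theorem 6.3.**

(a) *For each of the four kinds, satisfiability of unmixed linear formulas, of unbounded depth, is NP-complete.*

(b) *For prob, lp, and bel, and each fixed $d$, satisfiability of alternating linear formulas of depth at most $d$ is NP-complete.*

(c) *For poss and each fixed $d\ge2$, satisfiability of alternating linear formulas of depth at most $d$ is ∃ℝ-complete.*

*Proof.* In Appendix A.4. ∎

## 7. Conclusion

Over finite type spaces, iterated expectation is decidable under all four representations of uncertainty, and it has a complete axiomatization once products are admitted. Two agents and one level of nesting already bring in the existential theory of the reals, even when every formula is linear. The same ability to multiply prevents an axiomatization of the linear language by schemes of bounded depth with the usual rules.

Two limitations remain. First, we have not treated infinite type spaces, where a strictly positive gamble can have lower expectation zero. Second, Theorem 5.2 does not exclude systems with other sorts of rules, such as rules that introduce fresh propositions.

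## Appendix A. Proofs

### A.1 Proofs for Section 3

**Proof of Lemma 3.1.** (a) Suppose that $z$ is realized on an $i$-cell. At every world of that cell, the value of $(\gamma_1,\dots,\gamma_k)$ lies in $S^i_d(z^-)$. Proposition 2.2(a) gives $z\in\Gamma^\tau S^i_d(z^-)$.

Conversely, suppose that $z\in\Gamma^\tau S^i_d(z^-)$. Proposition 2.2(a) gives a finite set $C$, a measure on $C$, and points $F^i(\alpha_u,v_u)\in S^i_d(z^-)$ for $u\in C$, whose vector of expectations is $z$. Take a disjoint union of structures that contains a $j$-cell realizing $v^j_u$ for every $u$ and every $j\ne i$. Add $C$ as a new $i$-cell. Give each $u\in C$ the assignment $\alpha_u$, and place it in the chosen $j$-cells.

We show that $e_i(\gamma_l)$ has value $z_l$ on $C$, by induction on its depth. At $u$, the outermost terms of $\gamma_l$ that belong to other agents have the values given by $v_u$. Those that belong to $i$ have smaller depth, so by induction they have the values given by $z^-=v^i_u$. Hence $\gamma_l$ has value $F_{\gamma_l}(\alpha_u,v_u)$ at $u$, and its expectation is $z_l$.

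(b) Necessity is immediate. For sufficiency, take a disjoint union containing a $j$-cell realizing $v^j$ for each $j$. Place one new world, with assignment $\alpha$, in all these cells. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 4.2.** (a) Let $0<x<\frac12<y<1$. Form a $2$-cell with an $x$-coin and another with a $y$-coin, with $p$ true exactly at their heads. Add a $1$-cell with a $\frac12$-coin, placing its tail in the first $2$-cell and its head in the second. On this $1$-cell, $e_1(e_2(p))=(x+y)/2$ for every kind.

We claim that for each likelihood formula there is an $\varepsilon\in(0,\frac12)$ such that its truth value at each of the six worlds is constant for $x<\varepsilon$ and $y>1-\varepsilon$. We use induction on formulas, where only inequalities need an argument.

Suppose that the truth values of the proper subformulas are constant. Then at each world, every indicator and every term $e_j(\varphi)$ with $j\ne2$ is constant. Every term $e_2(\varphi)$ is a fixed one of $0,1,x,1-x$ on the first $2$-cell, and a fixed one of $0,1,y,1-y$ on the second. So at any given world, the inequality tests the sign of a polynomial in $x$ alone or in $y$ alone. That sign is constant for small enough $\varepsilon$, which proves the claim.

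The truth value of $(x+y)/2\ge\frac12$ is not constant on any such region.

(b) Let $N=2^n$, and identify the truth assignments to $p_0,\dots,p_{n-1}$ with $0,\dots,N-1$, so that the displayed gamble is $X(w)=w$. Let these worlds form one $1$-cell. Choose
$$1=b_0>b_1>\dots>b_N=0.$$
For $0\le t<N$, put mass $b_t-b_{t+1}$ on $\{t,\dots,N-1\}$ for bel, and on $\{0,\dots,t\}$ for poss. In both cases $E(X)=b_1+\dots+b_{N-1}$.

The likelihood of a set $U$ is a single $b_t$, where $t$ depends only on $U$. For bel, $t$ is the least index with $\{t,\dots,N-1\}\subseteq U$. For poss, $t=\min(U\cup\{N\})$.

So a likelihood formula of depth one with fewer than $N-1$ expectation terms does not depend on some $b_s$ with $1\le s\le N-1$. At $b_t=1-t/N$ we have $2E(X)=N-1$. Decreasing $b_s$ slightly makes the displayed formula false and leaves the truth value of the likelihood formula unchanged. ∎

### A.3 Proofs for Section 5

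**Proof of Theorem 5.1.** For soundness, only J needs an argument. The tuple $e_i(\vec\delta)$ has a constant value $t$ on the current $i$-cell. The antecedent says that $\vec\gamma$ maps the support into $A_t$. By Proposition 2.2(a), the value of $e_i(\vec\gamma)$ lies in $\Gamma^\tau A_t$. The side condition gives $\Gamma^\tau A_t\subseteq B_t$, using Carathéodory's theorem for poss.

For completeness, call a formula *elementary* if it is true under every truth assignment and every assignment of reals to its outermost expectation terms. Elementary formulas are provable. To see this, regard each indicator outside the expectation terms as a further real variable. The implication from the corresponding instances of Ind to the formula is then a valid Boolean combination of propositions and polynomial inequalities. It follows from Poly and Taut by cases on the propositions.

Let $f$ be valid. By Lemma 3.1(a) and Proposition 2.2, the sets $V^i_d$ and the families $S^i_d(t)$ are definable over the reals without parameters. So are the images of these families under $\operatorname{Min}$, $\operatorname{Max}$, and $\Gamma^\tau$. By quantifier elimination [Tarski 1951], all of them have quantifier-free definitions with rational coefficients.

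We show by induction on $d$ that, for every $i$, the formula $\chi^i_d(\Theta^i_d)$ is provable for some quantifier-free definition $\chi^i_d$ of $V^i_d$. For an empty list, and in particular for $d=0$, use $0\ge0$.

For the inductive step, let $\Theta^i_{d+1}=e_i(\vec\gamma)$. Let $\psi(y;t)$ define $\Gamma^\tau S^i_d(t)$. Let $\theta(y;t)$ define

- $S^i_d(t)$ for prob and lp,
- $\operatorname{Min}S^i_d(t)$ for bel,
- $\operatorname{Max}S^i_d(t)$ for poss.

The side condition of J holds; for lp, convexity follows from (1). By the definition of $S^i_d$, the formula
$$\bigwedge_{j\ne i}\chi^j_d(\Theta^j_d)\Rightarrow\theta(\vec\gamma;\Theta^i_d)$$
is elementary. The induction hypothesis therefore gives a proof of $\theta(\vec\gamma;\Theta^i_d)$. Now Nec and J give $\psi(\Theta^i_{d+1};\Theta^i_d)$. By Lemma 3.1(a), $\psi(z;z^-)$ defines $V^i_{d+1}$, which completes the induction.

Finally, let $d$ be the depth of $f$. By Lemma 3.1(b), applied to $\neg f$, the formula $\bigwedge_i\chi^i_d(\Theta^i_d)\Rightarrow f$ is elementary. Hence $f$ is provable. ∎

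**Proof of Theorem 5.2.** We construct a nonstandard structure in which everything derivable is true and some valid formula is false. We may assume that $d\ge1$.

*The values.* We use Hilbert's ordered skew field $D$ (see Lam [2001, §18]). Its elements are the formal Laurent series $\sum_{n\ge n_0}a_n(s)t^n$ with $a_n\in\mathbb Q(s)$, multiplied using the rule $t\,a(s)=a(2s)\,t$. A series is positive if its first nonzero coefficient is positive for all small real $s>0$.

The elements $s$ and $t$ are positive and smaller than every positive rational, and $ts=2st\ne st$. For $\lambda\in\{s,t\}$, the subfield $\mathbb Q(\lambda)$ is commutative. The sign of a rational function of $\lambda$ is its sign at small positive real arguments.

Consider finite structures in which every measure is a point mass, an $s$-coin, or a $t$-coin. Linear expressions can be evaluated in $D$ using the formula for coins in Section 2, with the weights multiplying on the left. MP and Nec preserve truth at all worlds of such a structure.

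*Certificates.* An *$i$-certificate* is a tuple $(\Pi,a,b,c)$ of linear $i$-local expressions such that $\Pi\Rightarrow c=ab$ is valid in $\mathcal M^\tau$. For $j\ne i$, its *lift* consists of the formula
$$K_j\big(\Pi\wedge a=e_j(a)\wedge b=e_j(b)\wedge c=e_j(c)\big)$$
and the gambles $e_j(a),e_j(b),e_j(c)$. Evaluating at any world of the support shows that the lift is a $j$-certificate.

For $\{i,j\}=\{1,2\}$, a *relay* of an $i$-cell $C$ is a new $j$-cell with a point mass on one new world, which is placed in $C$. If $\gamma$ is $i$-local, then $e_j(\gamma)$ has the same value on the relay as $\gamma$ has on $C$. If the formula of a certificate holds on $C$, then the formula of its lift holds on the relay.

*The structure.* We build one half of the structure in three steps.

1. Form two $2$-cells, each with a $t$-coin. Make $r$ true exactly at the two heads, and $q$ true only at the head of the first. Relay each cell $2d$ times. Let $U$ and $Y$ result from $e_2(r)$ and $e_2(q)$ by $d$ applications of $e_2(e_1(\cdot))$. On the two final relays, $(U,Y)$ has the values $(t,t)$ and $(t,0)$.

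2. Form a $1$-cell with an $s$-coin, with $p$ true only at its head. Place the head in the first of those relays and the tail in the second. By Lemma 4.1,
$$\big(\mathrm{Mult}_1(p,e_1(U),Y),\ e_1(p),\ e_1(U),\ e_1(Y)\big)$$
is a $1$-certificate. On this cell its formula is true and its gambles have the values $s,t,st$.

3. Relay this cell $2d$ times, lifting the certificate each time. This gives a $1$-cell and a $1$-certificate $(\Pi,a,b,c)$ such that $\Pi$ is true and $(a,b,c)=(s,t,st)$ on the cell.

Build a disjoint second half by exchanging the two agents and exchanging $s$ and $t$. It ends in a $2$-cell and a $2$-certificate $(\Pi',a',b',c')$, with $\Pi'$ true and $(a',b',c')=(t,s,ts)$. Place a new world, the root, in both final cells, and call the result $N$. The linear formula
$$(\Pi\wedge\Pi'\wedge a=b'\wedge b=a')\Rightarrow c=c'\tag{2}$$
is valid in $\mathcal M^\tau$, because real multiplication is commutative. It is false at the root of $N$.

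*A scheme of depth $d$ sees only one weight.* Give the initial coin cells of each half height $0$. Give each later cell height one more than that of the cells in which its worlds were placed. A world has the height of the cell for which it was created, and the root has height $4d+2$. Coins occur only at heights $0$ and $2d+1$. We can ignore the default singleton cells, since they lead from a world only to itself.

A world of height $h$ belongs only to cells of height $h$ or $h-1$. Fix values for the metavariables at all worlds. By induction on depth, evaluating a scheme of depth at most $d$ at a world of height $h$ uses only measures of cells with heights in $[h-d,h]$. At the root, it therefore uses no coin. At any other world it stays within one half and meets at most one of the two heights that have coins. In either case, all the coins that it uses have the same weight.

*Valid schemes hold in $N$.* Suppose that a linear instance of a linear scheme $\Phi$ of depth at most $d$ is false at a world $w$ of $N$. Give each metavariable, at each world, the value that its substitute has in $N$. Keep these values fixed. By the preceding paragraph, we can change all coin weights to a single $\lambda\in\{s,t\}$ so that $\Phi$ remains false at $w$.

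In this modified structure, record at every world the truth values of all subformulas of $\Phi$. For poss, record also which argument attains each maximum. The correctness of this record is a finite system of weak and strict linear inequalities in the values of the gamble metavariables. Its coefficients lie in $\mathbb Q[\lambda]$ and multiply on the left.

The system has a solution in $D$. Fourier–Motzkin elimination is valid in every ordered left vector space over $\mathbb Q(\lambda)$, and it produces the same variable-free inequalities for $D$ as for $\mathbb Q(\lambda)$. So the system has a solution in $\mathbb Q(\lambda)$.

Substitute a sufficiently small positive rational for $\lambda$, in the coins and in this solution. The finitely many relevant signs are preserved. We obtain a structure in $\mathcal M^\tau$, and rational values for the gamble metavariables, such that $\Phi$ is false at $w$.

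Now name each world by a fresh primitive proposition. Every set of worlds is then defined by a propositional formula, and every rational-valued function by a linear combination of indicators. Thus some linear instance of $\Phi$ is not valid.

It follows that all linear instances of valid linear schemes of depth at most $d$ hold throughout $N$. So does everything derived from them by MP and Nec. Hence (2) is not derivable. ∎

### A.4 Proofs for Section 6

We twice use the device of Stockmeyer and Meyer [1973] for writing a formula only once. For $M$ a power of two,
$$\bigwedge_{l<M}\Psi(u_l)\iff\forall b\in\{0,1\}^{\log_2 M}\ \exists u\,\Big(\bigwedge_{l<M}(b=l\Rightarrow u=u_l)\wedge\Psi(u)\Big),\tag{3}$$
where $b=l$ compares $b$ with the binary digits of $l$.

**Proof of Proposition 6.1.** Expanding the universal quantifiers of a mixed sentence gives an existential sentence of exponential size. Canny's theorem then gives the EXPSPACE bound.

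For the other inclusion, consider a nondeterministic one-tape machine that runs for at most $2^n$ steps, with $n$ polynomial in the input length. Let accepting configurations repeat forever. Represent a configuration by three stacks, holding the state and the two halves of the tape, over an alphabet $\{0,\dots,g-1\}$ with blank $0$.

Following Siegelmann and Sontag [1995], code a stack $a_1a_2\dots$ by $x=\sum_l2a_l(2g)^{-l}$. Its top symbol is $a$ iff $2a\le2gx<2a+1$. Pushing or popping a given symbol is an affine map. So there is a quantifier-free formula $R_0(x,y)$ on triples that, whenever $x$ codes a configuration, holds exactly when $y$ codes a successor.

Define $R_{l+1}(x,y)$ as $\exists z\,(R_l(x,z)\wedge R_l(z,y))$, written using (3). The assertion that $R_n$ relates the initial code to a triple whose first entry codes the accepting state has a prenex form that is a mixed sentence of polynomial size. ∎

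**Proof of Theorem 6.2.** *Upper bounds.* Let $I_d(v)$ mean that $v\in\prod_jV^j_d$. By Lemma 3.1(a) and Proposition 2.2(b), $I_{d+1}(z)$ holds iff the following is true for each $i$ whose list $\Theta^i_{d+1}$ has length $k_i\ge1$:

> There are $k_i(k_i+1)$ pairs $(\alpha,u)$, each with $I_d(u)$ and $u^i=(z^i)^-$, such that $z^i$ lies in $\Gamma^\tau$ of the set of points $F^i(\alpha,u)$.

Requiring $u^i\in V^i_d$ here is harmless, since it follows from $z^i\in V^i_{d+1}$.

Code truth assignments by variables with values $0$ and $1$, and introduce a variable for the value of each subexpression. By Proposition 2.2(c), $I_{d+1}$ is then defined by a block of existential quantifiers, followed by the conjunction of a quantifier-free formula and polynomially many instances of $I_d$. Apart from those instances, the definition has size polynomial in $|f|$.

Unfold this recursion and apply Lemma 3.1(b). For depth $d$ we get an existential sentence of size $|f|^{O(d+1)}$, which proves the upper bound in (a). If we instead apply (3) at each level, repeating conjuncts to reach a power of two, then each level contains only one instance of the next. Its prenex form is a mixed sentence of polynomial size, which proves the upper bound in (b).

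*A normal form.* Every mixed sentence can be converted in polynomial time to an equivalent sentence
$$Q_1x_1\cdots Q_nx_n\,(\Lambda\wedge\Delta).\tag{4}$$
Here each quantifier is existential over $[0,1]$ or universal over $\{0,1\}$. The formula $\Lambda$ is a Boolean combination of linear inequalities, and $\Delta$ is a conjunction of equations $x_c=x_ax_b$. The conversion has three steps and adds no universal quantifier.

1. Name all subterms by innermost existential variables, so that each atom has the form $x\ge0$, $x=c$, $x+y=z$, or $xy=z$.
2. Replace each real variable by $(u-v)/w$, where $u,v,w\in[0,1]$. Conjoin $w>0$, and clear the denominators in each atom.
3. Each atom now has boundedly many monomials, of bounded degree. Name these and their partial products by further innermost existential variables in $[0,1]$, and put the defining equations in $\Delta$.

*Lower bounds.* Given (4), let $X^i_l=e_i(q_l)$ for distinct propositions $q_1,\dots,q_n$. Let $i(l)$ be $1$ for even $l$ and $2$ for odd $l$. We define linear $i(l)$-local formulas $\Phi_l$, for $l=n,\dots,0$. In each definition, $i=i(l)$ and $j=3-i$.

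The formula $\Phi_n$ is the conjunction of $\Lambda(X^i_1,\dots,X^i_n)$ and, for each equation $x_c=x_ax_b$ of $\Delta$,
$$\mathrm{Mult}_i(q_a,X^i_b,e_j(r))\ \wedge\ e_i(e_j(r))=X^i_c,\tag{5}$$
with a fresh proposition $r$ for each equation. It has depth at most two.

For $l<n$, the formula $\Phi_l$ is
$$K_i\Big(\Phi_{l+1}\wedge\bigwedge_{h\le l}X^j_h=X^i_h\Big).$$
If $Q_{l+1}$ is universal, we also conjoin $\neg K_i(X^j_{l+1}\ne0)\wedge\neg K_i(X^j_{l+1}\ne1)$. Since $\Phi_{l+1}$ occurs only once in $\Phi_l$, the formula $\Phi_0$ has polynomial size.

*Claim.* For $\xi\in[0,1]^l$, the following are equivalent:

(i) some $i(l)$-cell satisfies $\Phi_l$ and has $X^{i(l)}_h=\xi_h$ for all $h\le l$;

(ii) $Q_{l+1}x_{l+1}\cdots Q_nx_n(\Lambda\wedge\Delta)$ is true at $\xi$.

We use downward induction on $l$. For $l=n$, (i) implies (ii) by Lemma 4.1. Conversely, use Lemma 2.1 to form an $i$-cell with $X^i_h=\xi_h$ for all $h$. Place each of its worlds in a separate $j$-cell, again supplied by Lemma 2.1. Choose that $j$-cell so that, for each equation, $e_j(r)$ is $\xi_b$ if $q_a$ is true at the world and $0$ otherwise. The Mult formulas then hold, and $e_i(e_j(r))=\xi_a\xi_b=\xi_c$.

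Now let $l<n$, and assume (i). Each world in the support lies in a $j$-cell that satisfies $\Phi_{l+1}$ and has $X^j_h=\xi_h$ for $h\le l$. By induction, the rest of the sentence is true when $x_{l+1}$ is that cell's value of $X^j_{l+1}$. The support is nonempty, and in the universal case both values $0$ and $1$ occur. This gives (ii).

Conversely, assume (ii). Induction supplies two $j$-cells that satisfy $\Phi_{l+1}$ and extend $\xi$. In the universal case they correspond to $x_{l+1}=0$ and $x_{l+1}=1$. In the existential case both correspond to one witness. By Lemma 2.1, form an $i$-cell with $X^i_h=\xi_h$ for $h\le l$ and with $e_i(p)=\frac12$, where $p$ is fresh. Place its $p$-worlds in the first $j$-cell and its other worlds in the second. Since $e_i(p)$ is neither $0$ nor $1$, the support contains worlds of both sorts. So $\Phi_l$ holds, which proves the claim.

Thus $\Phi_0$ is satisfiable iff (4) is true, which gives the lower bound in (b). If all quantifiers are existential, then $\Phi_n$ is already satisfiable iff (4) is true. This gives the lower bound in (a). ∎

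**Proof of Theorem 6.3.** All the fragments contain propositional logic, so they are NP-hard. For the NP upper bounds, we use the fact that feasibility of weak and strict rational linear inequalities is decidable in polynomial time.

By a *case* for some linear expressions, we mean a truth assignment together with truth values for the inequalities that occur in them outside expectation terms. Once a case is fixed, each of the gambles is an affine function of its outermost expectation terms, with coefficients of polynomial size. The correctness of the case is a system of weak and strict linear inequalities in those terms.

(a) Let $f$ be unmixed, of depth $d\ge1$. Then $F^i(\alpha,v)$ depends only on $\alpha$ and $v^i$. By Lemma 3.1(a) and Proposition 2.2(b), $z\in V^i_d$ iff $z$ lies in $\Gamma^\tau$ of at most $k(k+1)$ points $F^i(\alpha,z^-)$, where $k$ is the length of $z$.

Guess a case for $f$, and, for each agent, a case for each of these points. The points then have the form $c+Lz$. The rational vector $c$ depends on the case. The matrix $L$ does not, because a linear gamble is a rational combination of $1$, indicators, and expectation terms.

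The operator $\Gamma^\tau$ commutes with translations. So the condition on $z$ becomes $z-Lz\in\Gamma^\tau C$, where $C$ is a known finite set. For prob and lp, this is a linear system with the convex weights among its unknowns, by (1). For bel, guess $k+1$ nonempty subsets of $C$ and compute their minima. For poss, guess $k+1$ nested nonempty subsets and compute their maxima. In both cases the remaining condition is linear.

Add the inequalities saying that the guessed cases are correct, and check that the case for $f$ makes $f$ true. By Lemma 3.1(b), $f$ is satisfiable iff some such guess gives a feasible system.

(b) For alternating $f$, the set $S^i_d(t)$ does not depend on $t$. Write it as $S^i_d$, so that $V^i_{d+1}=\Gamma^\tau S^i_d$. Say that a system of weak and strict linear inequalities *presents* the projection of its solution set onto some designated variables.

Suppose that $T_1,\dots,T_r$ are presented by systems $A_l(x_l,u_l)\mathrel{\triangleright}b_l$ in disjoint variables, where $x_l$ is designated and $\triangleright$ is $\ge$ or $>$ in each row. The convex combinations, with positive weights, of one point from each $T_l$ are then presented by
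$$A_l(x_l,u_l)\mathrel{\triangleright}\lambda_lb_l,\qquad\lambda_l>0,\qquad\sum_l\lambda_l=1,\qquad z=\sum_lx_l.\tag{6}$$
This is the homogenization of Balas [1979]. It is verified by dividing the $l$th system by $\lambda_l$.

We define a nondeterministic procedure, by recursion on $d$, with two properties. Each run outputs a presentation of a subset of $V^i_d$, and each point of $V^i_d$ is covered by some run. Empty lists are trivial.

To present a subset of $S^i_d$, run the procedure for each $V^j_d$ with $j\ne i$. Then guess a case for $\gamma_1,\dots,\gamma_k$, add the inequalities saying that it is correct, and take the image under the resulting affine map. These subsets cover $S^i_d$.

To present a subset of $\Gamma^\tau S^i_d$, generate at most $k(k+1)$ such subsets independently. Combine them using (6), with $r\le k+1$, for $\operatorname{conv}$, and using (1), with each $y^l$ in its own presented set, for $\operatorname{Min}$. Apply these operations in the order prescribed by $\Gamma^\tau$. By Carathéodory's theorem, after discarding zero weights, every point is covered.

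Each level multiplies the size and the running time by a polynomial in $|f|$. For fixed $d$, both are therefore polynomial. Finally, generate a presentation for each agent, guess a case that makes $f$ true, and test feasibility. This is correct by Lemma 3.1(b).

(c) The upper bound follows from Theorem 6.2(a). For the lower bound, note that a possibility measure satisfies
$$E(X)+E(-X)=\sum_Um(U)\big(\max_UX-\min_UX\big).$$
This vanishes iff $X$ is constant on the support.

Start from $\Phi_n$ for an existential sentence (4). In each conjunct (5), replace $X^i_b$ by $X^j_b$, and add the conjuncts
$$e_i(X^j_b)=X^i_b,\qquad e_i(-X^j_b)=-X^i_b.$$
The new formula is linear and alternating, and has depth at most two. The added conjuncts force $X^j_b=X^i_b$ throughout the support, so the new formula implies $\Phi_n$.

Conversely, suppose that $\xi$ satisfies $\Lambda\wedge\Delta$. In the model built for $\Phi_n$, Lemma 2.1 lets us require also that every chosen $j$-cell has $X^j_h=\xi_h$ for all $h$. That model satisfies the new formula. ∎
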